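# Sequential function approximation on arbitrary index sets in almost linear time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the arithmetic cost of approximating an unknown function by $N$ orthonormal basis functions from noisy samples. Sequential approximation and weighted least squares need a nearly linear number of samples, but at least order $N^2$ operations. We present a sequential, matrix-free method that reaches relative accuracy $\delta$ in $N^{1+o(1)}/\delta^2$ operations. At a fixed signal-to-noise ratio it therefore reaches the noise level in almost linear time. The method applies to every set of $N$ multi-indices and every tensor-product orthonormal polynomial basis, provided that the dimension and the degree are $N^{o(1)}$. It also covers a larger class of triangular product bases, which includes spherical harmonics and orthogonal butterfly transforms. For this class we prove an unconditional lower bound, valid for all methods that access the basis through its factors. The optimal cost in this model is $\min\{N/\delta^2,N^2\}$, up to a factor $N^{o(1)}$ and a logarithm of $1/\delta$.

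*Keywords:* Approximation theory; Randomized algorithm; Noisy data; Fast transform; Computational complexity

## 1. Introduction

We consider the approximation of an unknown function $f(\mathbf x)$ of $d$ variables from noisy point values. A linear space $V$ with orthonormal basis $\Psi=(\psi_\nu)_{\nu\in\Lambda}$, $|\Lambda|=N$, is given, and we seek the orthogonal projection $\mathcal P_Vf$. The number of samples needed for this task is well understood. In high dimensions, however, $N$ is very large, and the cost of processing the samples becomes an obstacle of its own.

This obstacle motivated the sequential approximation (SA) method of Shin, Wu and Xiu [14], which builds on [15,19] and on the randomized Kaczmarz method [16]. It uses one sample at a time and never forms the model matrix. By [14, Theorem 3.9], about $2N\log(1/\delta)$ samples from the optimal measure give an approximation $p$ with

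$$
\mathbb E\|p-\mathcal P_Vf\|^2\le \delta^2\|f\|^2+\|f-\mathcal P_Vf\|^2+\|\sigma\|^2, \tag{1.1}
$$

where $\sigma$ is the noise level. The storage is linear in $N$. The work is still quadratic, because every sample updates all $N$ coefficients. Optimal weighted least squares [4] has the same difficulty, since one multiplication by its model matrix takes at least $N^2$ operations.

The faster methods known to us need a special index set or a special basis.

- Sparse grids [2] use the shape of the index set. So does Kronecker regression, where the cost $\tilde O(N^{1.626})$ is obtained in [6] for full tensor products. For monotone lower subsets, [12] accelerates the drawing of the samples.
- Rank-1 lattices treat arbitrary sets of trigonometric frequencies [9]. Their Chebyshev version [10] has cost nearly linear in the size of a mirrored index set. That size can be $2^dN$ in general, and $N^{\log 3/\log 2}$ for downward closed sets.
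- Sparse harmonic transforms [3] also find the index set. Their cost is a higher power of its size and depends on a uniform bound for the basis.

We know of no subquadratic method for an arbitrary set of Legendre or Hermite polynomials in high dimensions.

This paper makes two contributions. (1) We construct a sequential method that achieves (1.1) in $N^{1+o(1)}/\delta^2$ operations, with no assumption on the shape of $\Lambda$. It applies to all bases with a triangular product structure, when the dimension and a univariate size parameter are $N^{o(1)}$. Its samples follow the optimal measure of [14], but they are generated along a random tree, so that they share most of their arithmetic. (2) We prove that, in this class of bases, any method that achieves (1.1) needs at least $\min\{N/\delta^2,N^2\}$ operations, up to a power of $\log N$. Thus the new method is almost optimal for $\delta\ge N^{-1/2}$, and the method of [14] is almost optimal for smaller $\delta$.

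Several ingredients are classical. Estimating coefficients by sample averages is quasi-regression [1], which was combined with the optimal measure in [18]. Summing over one group of variables at a time goes back to Yates [20]. Branching and random deletion of paths are the splitting and roulette techniques of Monte Carlo simulation [8], and short lists of heavy partial indices appear in [11]. What is new is a stopping rule that decides, for each point and each basis function, where to split the variables. This rule takes the place of any structure in the index set.

Section 2 introduces the bases and the cost model. Section 3 presents the method, its error and cost, and the lower bound. Examples follow in Section 4 and conclusions in Section 5. The longer proofs are in the appendices.

## 2. Setup

Let $D=D_1\times\cdots\times D_d$ carry a product probability measure $\omega=\omega_1\otimes\cdots\otimes\omega_d$, and let $f\in L^2_\omega(D)$. We write $\|\cdot\|$ for the norm of $L^2_\omega$ and $\|\cdot\|_2$ for the Euclidean norm. A sample at $\mathbf x$ returns $f(\mathbf x)+\epsilon$. Given the sample points, the noises are independent, with mean zero and variance $\sigma^2(\mathbf x)$, where $\sigma\in L^2_\omega$.

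Let $\Lambda\subset\mathbb N_0^d$ be any set of $N$ multi-indices. We call $x_{\le j}=(x_1,\dots,x_j)$ a *prefix* and $\nu_{>j}=(\nu_{j+1},\dots,\nu_d)$ a *suffix*. The entries of a suffix keep their original positions. Put

$$
\Lambda_j=\{\nu_{>j}:\nu\in\Lambda\},\qquad\text{so that}\quad \Lambda_0=\Lambda,\quad \Lambda_d=\{\varnothing\}.
$$

**Definition 2.1.** The real functions

$$
\psi_\nu(\mathbf x)=\prod_{j=1}^d\varphi_j(\nu_{\ge j};x_{\le j}),\qquad \nu\in\Lambda, \tag{2.1}
$$

form a *triangular system of width $n$* if there are positive probability densities $\rho_j$ with respect to $\omega_j$ such that, for every $j$, every $\beta\in\Lambda_j$ and every $x_{<j}$:

- **(T1)** the functions $x_j\mapsto\varphi_j((\alpha,\beta);x_{\le j})$ with $(\alpha,\beta)\in\Lambda_{j-1}$ are orthonormal in $L^2_{\omega_j}$;
- **(T2)** the sum of their squares is at most $n\rho_j(x_j)$.

The main example is a tensor-product polynomial basis of degree less than $n$ in each variable. There $\varphi_j$ depends only on $\nu_j$ and $x_j$; see Section 4.

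We assume from now on that $\rho_j\equiv1$. To arrange this, put $\rho=\prod_j\rho_j$ and replace $\omega_j,\varphi_j,f,\sigma$ by $\rho_j\omega_j,\ \varphi_j/\sqrt{\rho_j},\ f/\sqrt\rho,\ \sigma/\sqrt\rho$. All norms and coefficients are unchanged, and so is the measure $\|\Psi\|_2^2\,d\omega$.

For $a\le j$ and $\gamma\in\Lambda_a$, write

$$
\varphi_{a:j}(\gamma)=\prod_{l=a+1}^{j}\varphi_l(\gamma_{\ge l};x_{\le l}). \tag{2.2}
$$

For fixed $x_{\le a}$ and fixed $\gamma_{>j}$, these functions of $x_{a+1},\dots,x_j$ are orthonormal. This follows from (T1) by integrating in the order $x_j,x_{j-1},\dots$. In particular, $\Psi=(\psi_\nu)_{\nu\in\Lambda}$ is an orthonormal basis of its span $V$, and

$$
\mathcal P_Vf=\langle\hat{\mathbf c},\Psi\rangle,\qquad \hat{\mathbf c}=\int f\,\Psi\,d\omega .
$$

For $p=\langle\mathbf c,\Psi\rangle$ we have $\|p-\mathcal P_Vf\|=\|\mathbf c-\hat{\mathbf c}\|_2$. The *optimal measure* is $N^{-1}\|\Psi\|_2^2\,d\omega$.

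Each of the following counts as one operation:

- an arithmetic operation, a comparison, a memory access or a uniform random choice;
- an evaluation of one factor $\varphi_j$;
- a draw of one coordinate from $\omega_j$ or from $\varphi_j^2\,d\omega_j$;
- a sample of $f$.

One step of the method in [14] takes $O(dN)$ operations. The letter $C$ denotes absolute constants.

## 3. Sequential approximation by branching

We first describe the method. We then bound its error and cost, and finally show that the cost cannot be substantially reduced.

### 3.1. General method

Fix an integer $r\ge1$, which will bound the depth of a recursion. Set

$$
L=N^{1/r},\qquad h=r^2,\qquad B=n^{1/h},\qquad R_i=\lceil 2dhB^iL\rceil\quad(1\le i\le h). \tag{3.1}
$$

These parameters stay fixed throughout the recursion.

A *task* is a triple $(a,x_{\le a},\Gamma)$, where $0\le a\le d$ and $\Gamma\subseteq\Lambda_a$ is nonempty. Its goal is to estimate the partial coefficients

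$$
\mathbf g_\Gamma(x_{\le a})=\Big(\int f(\mathbf x)\,\varphi_{a:d}(\gamma)\,d\omega(x_{>a})\Big)_{\gamma\in\Gamma}. \tag{3.2}
$$

The *root* is the task with $a=0$ and $\Gamma=\Lambda$, and its goal is $\hat{\mathbf c}$. A task with $a=d$ is a *leaf*, and its goal is the number $f(\mathbf x)$.

#### 3.1.1. Splitting a task

Consider a task with $a<d$. For $a\le j\le d$ define

$$
\mu_j=\frac1{|\Gamma|}\sum_{\gamma\in\Gamma}\varphi_{a:j}(\gamma)^2 .
$$

Then $\mu_a=1$ and $\int\mu_j\,d\omega_j(x_j)=\mu_{j-1}$. Hence $\mu_j$ is a probability density in $(x_{a+1},\dots,x_j)$. To draw from it, choose $\gamma\in\Gamma$ uniformly and draw the coordinates successively from the squared factors of $\gamma$.

We reveal the coordinates one at a time and keep a set $I_j$ of active indices, starting from $I_a=\Gamma$. At step $j>a$, a suffix $\beta\in\Lambda_j$ has the weight

$$
w_j(\beta)=\sum_{\gamma\in I_{j-1}:\ \gamma_{>j}=\beta}\varphi_{a:j}(\gamma)^2 .
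$$

The suffix is *released* at step $j$ if

$$
w_j(\beta)>L\mu_j\qquad\text{or}\qquad j=d. \tag{3.3}
$$

Its *grade* is the least integer $i\ge1$ with $w_j(\beta)\le B^iL\mu_{j-1}$.

Let $\Gamma_{j,i}$ be the set of suffixes released at step $j$ with grade $i$. An index $\gamma\in I_{j-1}$ with $\gamma_{>j}\in\Gamma_{j,i}$ receives the *label* $(j,i)$ and becomes inactive. The remaining indices form $I_j$. All these objects depend on $\mathbf x$ only through $x_{\le j}$.

Define $\mathbf F_{j,i}:\mathbb R^{\Gamma_{j,i}}\to\mathbb R^\Gamma$ by

$$
(\mathbf F_{j,i}\mathbf v)_\gamma=
\begin{cases}\varphi_{a:j}(\gamma)\,v_{\gamma_{>j}},&\text{if $\gamma$ has label }(j,i),\\ 0,&\text{otherwise.}\end{cases} \tag{3.4}
$$

Applying this map takes one multiplication per entry.

**Lemma 3.1.** *The following statements hold for every task with $a<d$ and every $a<j\le d$.*

*(i) Every grade is at most $h$, and $\|\mathbf F_{j,i}\mathbf v\|_2^2\le B^iL\mu_{j-1}\|\mathbf v\|_2^2$.*

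*(ii) If $j<d$, then $|\Gamma_{j,i}|<|\Gamma|/L$. If also $\mu_{j-1}>0$, then*

$$
\int|\Gamma_{j,i}|\,d\omega_j(x_j)\le\frac{|\Gamma|}{B^{i-1}L}.
$$

*(iii) If $f(x_{\le a},\cdot)$ is square integrable, then*

$$
\mathbf g_\Gamma(x_{\le a})=\sum_{j=a+1}^d\sum_{i=1}^h\int\mathbf F_{j,i}\,\mathbf g_{\Gamma_{j,i}}(x_{\le j})\,d\omega(x_{a+1},\dots,x_j). \tag{3.5}
$$

The proof is given in Appendix A.

The lemma explains the gain. By (i), about $B^iL$ random prefixes suffice to estimate an integral in (3.5). By (ii), each prefix leads to a task that is smaller by almost the same factor. The total size of the tasks therefore grows slowly from one generation to the next.

#### 3.1.2. One sweep

A *sweep* processes the root by the following recursion.

- **If $a<d$,** start from the zero vector in $\mathbb R^\Gamma$. For each label $(j,i)$, repeat the following $R_i$ times, independently. Draw $(x_{a+1},\dots,x_{j-1})$ from the density $\mu_{j-1}$ and draw $x_j$ from $\omega_j$. If $\Gamma_{j,i}$ is nonempty, process the child task $(j,x_{\le j},\Gamma_{j,i})$, call its output $\mathbf v$, and add
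$$
\frac{\mathbf F_{j,i}\mathbf v}{R_i\,\mu_{j-1}}. \tag{3.6}
$$
Return the accumulated vector.

- **If $a=d$,** consider the path from the root to this leaf. The product of its maps (3.4), applied to the number $1$, is the vector $\Psi(\mathbf x)$ with the entries outside some set $A\subseteq\Lambda$ replaced by zero. Call this vector $\Psi_A(\mathbf x)$. Let $q$ be the product of the denominators (3.6) on the path, and put
$$
\pi=\|\Psi_A(\mathbf x)\|_2^2/q .
$$
With probability $\pi$, take a sample at $\mathbf x$ and return $(f(\mathbf x)+\epsilon)/\pi$. Otherwise return $0$.

Lemma 3.1(i) and $R_i\ge B^iL$ give

$$
\|\Psi_A(\mathbf x)\|_2^2\le q, \tag{3.7}
$$

so $\pi$ is a probability. The output of the root is

$$
\mathbf Q=\sum_{\text{sampled leaves}}\frac{f(\mathbf x)+\epsilon}{\|\Psi_A(\mathbf x)\|_2^2}\,\Psi_A(\mathbf x). \tag{3.8}
$$

Each term has the form of an SA correction in [14], restricted to the indices in $A$. The vectors $\Psi_A(\mathbf x)$ are never formed separately.

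#### 3.1.3. The sequential scheme

Let $\mathbf Q_1,\mathbf Q_2,\dots$ be the outputs of independent sweeps. Starting from $\mathbf c^{(0)}=0$, define

$$
\mathbf c^{(k)}=\mathbf c^{(k-1)}+\frac1k\big(\mathbf Q_k-\mathbf c^{(k-1)}\big),\qquad p^{(k)}=\langle\mathbf c^{(k)},\Psi\rangle. \tag{3.9}
$$

The scheme is linear in the data, and its points do not depend on the data. Each sample is used once and then discarded.

### 3.2. Error and cost analysis

#### 3.2.1. Bounds for the general method

**Theorem 3.2.** *Consider any triangular system of width $n$ on any index set of size $N$. Let $r\ge1$ and $\kappa=d^{r-1}r^{2r}$.*

*(a) The expected number of samples that a sweep takes in a measurable set $S$ is $\int_S\|\Psi\|_2^2\,d\omega$. In particular, a sweep takes $N$ samples on average.*

*(b) For $k\ge1$, the iterates (3.9) satisfy $\mathbb E\,\mathbf c^{(k)}=\hat{\mathbf c}$ and*

$$
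\mathbb E\|p^{(k)}-\mathcal P_Vf\|^2\le\frac{(\kappa+1)\|f\|^2+\kappa\|\sigma\|^2}{k}. \tag{3.10}
$$

*(c) The expected number of operations in a sweep, including all preprocessing, is at most*

$$
C\,d\,(3d^2r^4)^r\,(nN)^{1+1/r}. \tag{3.11}
$$

*The storage is $O(dN)$.*

The proof is given in Appendix B.

**Corollary 3.3.** *Let $N\ge16$, $n\le N$, $d\le N$ and $0<\delta\le1$. For suitable $r$ and $k$,*

$$
\mathbb E\|p^{(k)}-\mathcal P_Vf\|^2\le\delta^2\big(\|f\|^2+\|\sigma\|^2\big), \tag{3.12}
$$

*and the expected total number of operations is at most*

$$
\frac{nN}{\delta^2}\,\exp\Big(C\sqrt{\log N\,\log(d\log N)}\Big). \tag{3.13}
$$

*This is $N^{1+o(1)}/\delta^2$ when $n$ and $d$ are $N^{o(1)}$.*

**Proof.** Take $k=\lceil(\kappa+1)/\delta^2\rceil\le3\kappa/\delta^2$. Then (3.12) holds, and the total cost is at most $C(3d^3r^6)^r(nN)^{1+1/r}/\delta^2$.

Put $s=\log N$ and $t=\log(d\log N)$, so that $1\le t\le2s$. Choose $r=\lceil\sqrt{s/t}\,\rceil\le3\sqrt{s/t}$. Then $\log(3d^3r^6)\le Ct$ and $(nN)^{1/r}\le e^{2\sqrt{st}}$, which gives (3.13). □

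The bound (3.12) implies (1.1). If $\|\sigma\|$ or $\|f-\mathcal P_Vf\|$ is at least $N^{-o(1)}\|f\|$, one can take $\delta=N^{-o(1)}$. For $n,d=N^{o(1)}$, the limiting error in [14, Theorem 3.9] is then reached, up to a constant factor, in almost linear time.

#### 3.2.2. A linear number of samples for large index sets

The factor $\kappa$ in the sample count can be made independent of the dimension when $N$ is at least a fixed power of $n^d$.

**Corollary 3.4.** *Let $c,r\ge1$ be integers and suppose that $n^d\le N^c$. Then (3.12) can be achieved with $O(N/\delta^2)$ samples and $O(dn^2N^{1+3/r}/\delta^2)$ operations on average. The constants depend only on $c$ and $r$.*

**Proof.** Merge consecutive variables into at most $cr$ groups of at most $\lceil d/(cr)\rceil$ variables each. The products (2.2) over the groups satisfy (T1). By induction on the size of a group, they satisfy (T2) with width $n^{\lceil d/(cr)\rceil}\le nN^{1/r}$. One operation for the merged system costs $O(d)$ original operations. Apply Theorem 3.2 to this system and use $(1+1/r)^2\le1+3/r$. □

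#### 3.2.3. A lower bound for all methods

The bound (3.10) contains $\|f\|^2$, whereas the limiting error in [14] contains only $\|f-\mathcal P_Vf\|^2$ and the noise. The reason is that (3.8) does not subtract the current approximation from the data. We now show that this loss cannot be avoided in general with substantially fewer than $N^2$ operations.

A *method* may be randomized, adaptive and nonlinear. It knows $\Lambda$ and $\omega$. It learns about $f$ and the basis only through *calls*, which are samples of $f$, evaluations of factors, and draws from squared factors. All its other computation is free.

**Theorem 3.5.** *Let $m\ge3$, $N=2^m+m(2^m-1)$ and $d=m(3m+2)$. Let $\omega$ be uniform on $\{0,1\}^d$. There are a downward closed set $\Lambda$ of size $N$, a random triangular system of width $2$ on $\Lambda$, and a random function $f$, with*

$$
\mathbb E\|f\|^2\le2,\qquad \mathbb E\|f-\mathcal P_Vf\|^2\le1/N,
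$$

*that have the following property. Suppose a method makes at most $N^2/(64\log_2^3N)$ calls on average, and takes $K$ samples of $f$ on average. Then, even with noiseless samples, its output $\mathbf c$ satisfies*

$$
\mathbb E\|\mathbf c-\hat{\mathbf c}\|_2^2\ge\frac{1}{2+120\,(K/N)\log_2^2N}. \tag{3.14}
$$

The proof is given in Appendix C.

Thus, below the quadratic threshold, the error can be of order $\|f\|^2N/K$, up to logarithms, although $f$ is very close to $V$ and the data are exact. Combining the two bounds determines the cost of (1.1).

**Corollary 3.6.** *Let $0<\delta\le1/4$.*

*(a) For every triangular system with $n,d=N^{o(1)}$, the guarantee (1.1) can be achieved with expected cost*

$$
N^{o(1)}\min\{N/\delta^2,\ N^2\log(1/\delta)\}.
$$

*(b) Let $N,d,\Lambda$ be as in Theorem 3.5. Any method that achieves (1.1) for all $f$ and all triangular systems of width $2$ on $\Lambda$ has worst-case expected cost at least*

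$$
\frac{\min\{N/\delta^2,\ N^2\}}{600\log_2^3N}.
$$

**Proof.** (a) The first term comes from Corollary 3.3. For the second, draw $\mathbf x_k$ independently from the optimal measure and use the SA step of [14],

$$
\mathbf c^{(k)}=\mathbf c^{(k-1)}+\frac{f(\mathbf x_k)+\epsilon_k-\langle\mathbf c^{(k-1)},\Psi(\mathbf x_k)\rangle}{\|\Psi(\mathbf x_k)\|_2^2}\,\Psi(\mathbf x_k).
$$

As in [14, Theorem 3.9], its mean square error $e_k$ satisfies

$$
e_k\le\Big(1-\frac1N\Big)e_{k-1}+\frac{\|f-\mathcal P_Vf\|^2+\|\sigma\|^2}{N}.
$$

This holds for any measure, because the new error is the sum of the projection of the old error onto $\Psi(\mathbf x_k)^\perp$ and a multiple of $\Psi(\mathbf x_k)$. Starting from zero, $\lceil2N\log(1/\delta)\rceil$ steps give (1.1).

(b) Increasing $\delta$ weakens (1.1), and $N\ge16$, so we may assume $1/N\le\delta^2\le1/16$. If the cost exceeds $N^2/(64\log_2^3N)$, there is nothing to prove. Otherwise (3.14) applies. Averaging (1.1) over the random instance, with $\sigma=0$, bounds the left side of (3.14) by $3\delta^2$. Hence

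$$
120\,\frac KN\log_2^2N\ge\frac1{3\delta^2}-2\ge\frac1{5\delta^2},
$$

and $K\ge N/(600\,\delta^2\log_2^2N)$. □

## 4. Examples

We verify Definition 2.1 for three families of bases. In each case the index set is arbitrary.

### 4.1. Tensor-product polynomials

Let $p_{j,0},p_{j,1},\dots$ be the orthonormal polynomials of $\omega_j$, and let $\Lambda\subseteq\{0,\dots,n-1\}^d$. Take

$$
\varphi_j=p_{j,\nu_j}(x_j),\qquad \rho_j=\frac1n\sum_{\alpha<n}p_{j,\alpha}^2 .
$$

Then (T1) and (T2) hold with width $n$. The measures may differ between variables and may have unbounded support. Legendre, Jacobi, Hermite and Laguerre bases are all included.

Evaluating the factors by their recurrences multiplies the operation count by at most $O(n)$. The univariate draws are from the induced distributions, for which algorithms are given in [13]. Corollary 3.4 applies, for example, to every set of at least $2^{d/c}$ multilinear terms.

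### 4.2. Simplices and spheres

In collapsed coordinates, a Dirichlet measure on the simplex is a product of beta measures. Its standard orthogonal basis [5] has factors proportional to

$$
(1-x_j)^{|\nu_{>j}|}\,P_{\nu_j}^{(2|\nu_{>j}|+a_j,\;b_j)}(2x_j-1),
$$

where $P^{(a,b)}_k$ is a Jacobi polynomial and $a_j,b_j$ are determined by the measure. For a fixed suffix, the normalized factors are orthonormal in $x_j$.

If the total degree is at most $s$, at most $(s+1)^2$ different factors occur in each variable. Taking $\rho_j$ to be the average of their squares gives width $(s+1)^2$. The same argument applies to spherical harmonics in hyperspherical coordinates, whose factors are weighted Gegenbauer polynomials and, in the last angle, sines and cosines.

### 4.3. Orthogonal butterfly transforms

Consider a $2^d\times2^d$ matrix built from $d$ layers of orthogonal $2\times2$ blocks in the pattern of the fast Fourier transform. In layer $j$, the block that maps the bit $\nu_j$ to the bit $x_j$ may depend arbitrarily on $x_{<j}$ and $\nu_{>j}$. This is also the structure behind the semiclassical Fourier transform [7].

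After each block is multiplied by $\sqrt2$, the columns form a triangular system of width $2$ for the uniform measure. Hence any $N$ prescribed coefficients of a vector in such a basis can be estimated, with root mean square error at most $\delta$ times its norm, at the cost (3.13). No convolution theorem or aliasing identity is needed.

## 5. Conclusion

The quadratic cost of sequential approximation can be reduced to almost linear cost at any fixed noise level, for every index set and every triangular basis with $n,d=N^{o(1)}$. The method remains matrix-free and samples from the optimal measure. In this class, the cost of the guarantee (1.1) is $\min\{N/\delta^2,N^2\}$, up to the factors in Corollary 3.6.

The results have two limitations. They are asymptotic: the constants in (3.11) are large, and no numerical tests are reported. Also, the lower bound uses bases whose factors depend on both the prefix and the suffix. It does not determine the cost of high-precision approximation in a fixed classical basis, such as the Legendre basis, on an arbitrary index set.

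## Appendix A. Proof of Lemma 3.1

(i) For $\eta\in\Lambda_{j-1}$, put

$$
w'(\eta)=\sum_{\gamma\in I_{j-1}:\ \gamma_{\ge j}=\eta}\varphi_{a:j-1}(\gamma)^2 .
$$

We claim that $w'(\eta)\le L\mu_{j-1}$. If $j-1=a$, then $w'(\eta)\le1\le L=L\mu_a$. If $j-1>a$ and $\eta$ was released at step $j-1$, then $w'(\eta)=0$. In the remaining case, $w'(\eta)=w_{j-1}(\eta)\le L\mu_{j-1}$ by (3.3).

Condition (T2) now gives

$$
w_j(\beta)=\sum_\alpha\varphi_j((\alpha,\beta);x_{\le j})^2\,w'((\alpha,\beta))\le nL\mu_{j-1}=B^hL\mu_{j-1}.
$$

So every grade is at most $h$. By (3.4) and the definition of the grade,

$$
\|\mathbf F_{j,i}\mathbf v\|_2^2=\sum_{\beta\in\Gamma_{j,i}}w_j(\beta)v_\beta^2\le B^iL\mu_{j-1}\|\mathbf v\|_2^2 .
$$

(ii) We have $\sum_\beta w_j(\beta)\le|\Gamma|\mu_j$. For $j<d$, each released suffix has weight strictly greater than $L\mu_j$, and nothing is released if $\mu_j=0$. Hence $|\Gamma_{j,i}|<|\Gamma|/L$. This also proves the integral bound for $i=1$.

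For $i\ge2$, every suffix of grade $i$ has weight greater than $B^{i-1}L\mu_{j-1}$. Therefore

$$
|\Gamma_{j,i}|\le\frac{|\Gamma|}{B^{i-1}L}\cdot\frac{\mu_j}{\mu_{j-1}},
$$

and the last ratio has integral one with respect to $x_j$.

(iii) For every $\mathbf x$, each $\gamma\in\Gamma$ receives exactly one label, because all remaining indices receive one at step $d$. Thus

$$
f(\mathbf x)\varphi_{a:d}(\gamma)=\sum_{j,i}\mathbf 1\{\gamma\text{ has label }(j,i)\}\,\varphi_{a:j}(\gamma)\cdot f(\mathbf x)\varphi_{j:d}(\gamma_{>j}).
$$

The indicator and $\varphi_{a:j}(\gamma)$ depend only on $x_{\le j}$. Integrating each term first over $x_{>j}$ gives (3.5). □

## Appendix B. Proof of Theorem 3.2

### B.1. Preliminary

By Lemma 3.1(ii), a task at depth $s\ge1$ that is not a leaf has $1\le|\Gamma|<N/L^s$. Since $L^r=N$, its depth is at most $r-1$. Every leaf therefore has depth at most $r$.

A *chain* is a sequence of labels

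$$
\chi=((j_1,i_1),\dots,(j_s,i_s)),\qquad j_1<\dots<j_s=d,\quad s\le r.
$$

The set $\{1,\dots,d-1\}$ has at most $d^{r-1}$ subsets with at most $r-1$ elements. So there are at most $d^{r-1}h^r=\kappa$ chains.

A point $\mathbf x$ and a chain $\chi$ determine a sequence of tasks from the root to a leaf, unless an empty set $\Gamma_{j,i}$ is met. They then determine the set $A=A_\chi(\mathbf x)$ and the number $q=q_\chi(\mathbf x)$ of Section 3.1.2. If an empty set is met, put $A_\chi(\mathbf x)=\varnothing$ and $q_\chi(\mathbf x)=0$. Inequality (3.7) holds in either case.

An index $\nu$ lies in $A_\chi(\mathbf x)$ exactly when it has label $(j_1,i_1)$ in the root, its suffix $\nu_{>j_1}$ has label $(j_2,i_2)$ in the next task, and so on. Each index follows exactly one chain. Hence the sets $A_\chi(\mathbf x)$ partition $\Lambda$, and

$$
\sum_\chi\|\Psi_{A_\chi}(\mathbf x)\|_2^2=\|\Psi(\mathbf x)\|_2^2. \tag{B.1}
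$$

For the label $(j,i)$, a task makes $R_i$ draws of $(x_{a+1},\dots,x_j)$, each with density $\mu_{j-1}$. Conditioning successively along a chain therefore gives, for every measurable $H\ge0$,

$$
\mathbb E\sum_{\text{leaves with chain }\chi}H(\mathbf x)=\int H\,q_\chi\,d\omega. \tag{B.2}
$$

In particular, every leaf has $q>0$ almost surely.

A leaf is sampled with probability $\|\Psi_{A_\chi}\|_2^2/q_\chi$, and $\Psi_{A_\chi}=0$ wherever $q_\chi=0$. Part (a) follows from (B.2) and (B.1).

### B.2. The error

First consider the same recursion with every leaf returning the exact value $f(\mathbf x)$. Denote the output of a task by $\mathbf U$, and put

$$
\mathcal E(x_{\le a})=\int f(\mathbf x)^2\,d\omega(x_{>a}).
$$

This is finite for almost every prefix. We claim that, whenever it is finite,

$$
\mathbb E\,\mathbf U=\mathbf g_\Gamma(x_{\le a}),\qquad \mathbb E\|\mathbf U-\mathbf g_\Gamma(x_{\le a})\|_2^2\le\mathcal E(x_{\le a}). \tag{B.3}
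$$

The functions $\varphi_{a:d}(\gamma)$ are orthonormal in $x_{>a}$, so Bessel's inequality gives $\|\mathbf g_\Gamma\|_2^2\le\mathcal E$. Thus (B.3) implies

$$
\mathbb E\|\mathbf U\|_2^2\le2\,\mathcal E(x_{\le a}). \tag{B.4}
$$

We prove (B.3) by downward induction on $a$. It is trivial for $a=d$. Let $a<d$, and consider one draw with label $(j,i)$. Let $\mathbf U'$ be the output of the child, and put

$$
\mathbf Z_{j,i}=\mathbf F_{j,i}\mathbf U'/\mu_{j-1},
$$

with $\mathbf Z_{j,i}=0$ if $\Gamma_{j,i}$ is empty.

The draw has density $\mu_{j-1}$, and $\mathbf F_{j,i}=0$ where this density vanishes. By the induction hypothesis, $\mathbb E\,\mathbf Z_{j,i}$ is the $(j,i)$ term of (3.5). This proves the first identity in (B.3).

Next, Lemma 3.1(i) and (B.4) for the child give

$$
\mathbb E\|\mathbf Z_{j,i}\|_2^2\le2B^iL\;\mathbb E\,\frac{\mathcal E(x_{\le j})}{\mu_{j-1}}\le2B^iL\,\mathcal E(x_{\le a}).
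$$

The output $\mathbf U$ is a sum, over at most $dh$ labels, of independent averages of $R_i$ independent copies of $\mathbf Z_{j,i}$. By (3.1),

$$
\mathbb E\|\mathbf U-\mathbf g_\Gamma\|_2^2\le\sum_{j,i}\frac{2B^iL}{R_i}\,\mathcal E(x_{\le a})\le\mathcal E(x_{\le a}).
$$

This completes the induction. At the root we obtain

$$
\mathbf U=\sum_{\text{leaves}}\frac{f(\mathbf x)}q\,\Psi_A(\mathbf x),\qquad \mathbb E\,\mathbf U=\hat{\mathbf c},\qquad \mathbb E\|\mathbf U-\hat{\mathbf c}\|_2^2\le\|f\|^2 .
$$

We now return to the actual output (3.8) and condition on the tree. The contributions of the leaves are then independent, and $\mathbb E(\mathbf Q\mid\text{tree})=\mathbf U$. A leaf with $\Psi_A=0$ contributes nothing. Any other leaf has conditional second moment

$$
\pi\,\frac{f(\mathbf x)^2+\sigma(\mathbf x)^2}{\|\Psi_A(\mathbf x)\|_2^2}=\frac{f(\mathbf x)^2+\sigma(\mathbf x)^2}{q}.
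$$

Applying (B.2) to each chain yields

$$
\mathbb E\|\mathbf Q-\mathbf U\|_2^2\le\kappa\big(\|f\|^2+\|\sigma\|^2\big).
$$

The errors $\mathbf Q-\mathbf U$ and $\mathbf U-\hat{\mathbf c}$ are uncorrelated, and $\mathbf c^{(k)}$ is the average of $k$ independent copies of $\mathbf Q$. Part (b) follows.

### B.3. The cost

Store the sets $\Lambda_0,\dots,\Lambda_d$ with a pointer from each $(\alpha,\beta)$ to $\beta$. Sorting builds this structure in $O(dN\log(2N))$ operations, which is within (3.11) because $\log N\le rN^{1/r}$.

For one draw in a task, we pass through the steps $a+1,\dots,j$. At each step we update the products (2.2) for all $\gamma\in\Gamma$ and accumulate the weights at the stored suffixes. This determines $\mu_{j-1}$, $\Gamma_{j,i}$ and $\mathbf F_{j,i}$ in $O(d|\Gamma|)$ operations.

The probabilities at the leaves are computed within the same cost. Each task receives the product of the denominators on its path, and a number $W_\gamma$ for each $\gamma\in\Gamma$. At the root $W_\gamma=1$. A child with label $(j,i)$ receives

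$$
W'_\beta=\sum_{\gamma\text{ with label }(j,i),\ \gamma_{>j}=\beta}W_\gamma\,\varphi_{a:j}(\gamma)^2 .
$$

The single number received by a leaf is $\|\Psi_A(\mathbf x)\|_2^2$.

Since $R_i\le3dhB^iL\le3dh\,nL$, a task makes at most $3d^2h^2nL$ draws. Its own work, including that of the leaves among its children, is therefore at most

$$
C\,d\cdot3d^2h^2\,nL\,|\Gamma| .
$$

By Lemma 3.1(ii), the expected total size of the index sets of its other children is at most

$$
\sum_{j<d}\sum_{i=1}^hR_i\,\frac{|\Gamma|}{B^{i-1}L}\le3d^2h^2B\,|\Gamma| .
$$

Hence the tasks at depth $s$ that are not leaves have expected total size at most $(3d^2h^2B)^sN$. Summing over $0\le s\le r-1$ bounds the expected work by

$$
C\,d\,(3d^2h^2)^rB^{r}\,nLN=C\,d\,(3d^2r^4)^r(nN)^{1+1/r}.
$$

The recursion is executed depth first. At most $d+1$ tasks are open at a time. They share one prefix, and each holds $O(N)$ further numbers. The storage is therefore $O(dN)$, which proves part (c). □

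## Appendix C. Proof of Theorem 3.5

### C.1. The instance

Put $M=2^m$. Divide the $d$ binary variables, in order, into blocks

$$
\mathbf x=(y,t_1,z_1,\dots,t_m,z_m).
$$

The blocks $y$ and $z_i$ have $m$ bits, and each $t_i$ has $\ell=2m+1$ bits. Let $u_i$ denote the string of all bits before $t_i$.

Let $\Lambda$ consist of the binary indices supported in the block $y$ or in a single block $z_i$. It is downward closed and has $N=M+m(M-1)$ elements. We shall use

$$
N\le2mM,\qquad N\le M^2,\qquad m\le\log_2N. \tag{C.1}
$$

For each $i$, each value $u$ of $u_i$, and each nonzero $\beta\in\{0,1\}^m$, let $G_{u,\beta}$ be a function on $\{0,1\}^\ell$. Let $\theta$ be a function on $\{0,1\}^m$. Take all values of all these functions to be independent standard normal variables. Write $\|G\|$ for the root mean square of $G$, and $e_\beta(z)=(-1)^{\beta\cdot z}$ for the Walsh functions. The basis consists of

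$$
e_\alpha(y),\quad\alpha\in\{0,1\}^m,\qquad\text{and}\qquad\frac{G_{u_i,\beta}(t_i)}{\|G_{u_i,\beta}\|}\,e_\beta(z_i),\quad 1\le i\le m,\ \beta\ne0 .
$$

We check that it is triangular. For a bit in $y$ or in some $z_i$, use the factor $(-1)^{\nu_jx_j}$. For the $l$-th bit of $t_i$, use the factor $1$, unless the index has a nonzero part $\beta$ in the block $z_i$. This condition can be read from $\nu_{\ge j}$.

In that case use the factor $s_l/s_{l-1}$. Here $s_\ell=G_{u_i,\beta}(t_i)$, and for $l<\ell$, $s_l$ is the root mean square of $G_{u_i,\beta}$ over the strings that agree with $t_i$ in the first $l$ bits. The square of this factor has mean one over the $l$-th bit, and so it is at most $2$. The product of these factors telescopes to $G_{u_i,\beta}(t_i)/\|G_{u_i,\beta}\|$. Thus (T1) and (T2) hold almost surely, with $n=2$.

Define

$$
f(\mathbf x)=\theta(y)+\frac1{\sqrt{mM}}\sum_{i=1}^m\sum_{\beta\ne0}G_{u_i,\beta}(t_i)\,e_\beta(z_i). \tag{C.2}
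$$

Each value of $f$ is centered and has variance less than $2$, so $\mathbb E\|f\|^2\le2$.

Replacing every $G$ in (C.2) by $G/\|G\|$ gives an element of $V$. The terms of the difference are mutually orthogonal, as one sees by integrating a product of two terms over the later block $z_i$. Hence

$$
\mathbb E\|f-\mathcal P_Vf\|^2\le\mathbb E(\|G\|-1)^2\le\mathbb E(\|G\|^2-1)^2=2^{1-\ell}=M^{-2}\le1/N .
$$

The coefficients of $f$ on the functions $e_\alpha(y)$ are the Walsh coefficients of $\theta$. By Parseval's identity, the output $\mathbf c$ of a method defines an estimate $\tilde\theta$ with

$$
\|\mathbf c-\hat{\mathbf c}\|_2^2\ge\frac1M\sum_y\big(\tilde\theta(y)-\theta(y)\big)^2. \tag{C.3}
$$

### C.2. Reduction to linear observations

We give the method additional information. Whenever a call involves a factor built from $G_{u,\beta}$, we reveal the whole function $G_{u,\beta}$. Calls to the other factors carry no information. Every observation is now a collection of linear functionals of the standard Gaussian vector $\mathbf X=(\theta,G)$.

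Condition on the internal randomness of the method and on its transcript. Then $\mathbf X$ is a known vector plus a standard Gaussian vector in the common null space $\mathcal N$ of the observed functionals. This familiar fact (see [17]) follows by induction on the calls, since each new functional, and the decision to stop, is determined by the preceding answers.

The conditional variance of $\theta(y)$ is thus the squared length of the projection of its coordinate vector onto $\mathcal N$. Consequently,

$$
\operatorname{Var}\big(\theta(y)\mid\text{transcript}\big)\ge\frac1{\|\mathbf v\|_2^2} \tag{C.4}
$$

for every $\mathbf v\in\mathcal N$ whose $\theta(y)$ coordinate equals one.

### C.3. A short vector in the null space

Fix $y$ and a transcript. Let $q_y$ be the number of distinct sample points that begin with $y$. Let $b_y$ be the number of revealed functions $G_{u,\beta}$ for which $u$ begins with $y$. Suppose that

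$$
q_y<M,\qquad b_y+1\le\frac M{m+1}. \tag{C.5}
$$

Put $\lambda=1+1/m$. A *cell of level $i$* is the set of points with a prescribed prefix $(u_i,t_i)$ that begins with $y$. Its *variables* are the numbers $G_{u_i,\beta}(t_i)$, $\beta\ne0$. Different cells have disjoint sets of variables, and the variables of a cell affect $f$ only inside that cell.

**Lemma C.1.** *Assume (C.5). Suppose a cell of level $i$ contains $q$ sample points, where $1\le q<2^{m-i+1}$. Then the unrevealed variables of this cell and its subcells can be perturbed so that $f$ increases by exactly one at all $q$ points. The perturbation can be chosen with squared length at most $mq\lambda^{2(m-i+1)}$.*

**Proof.** We use downward induction on $i$. Let $(u,t)$ be the prefix of the cell, and let $z^*$ be a most frequent value of $z_i$ among its sample points. Let $J$ be the set of nonzero $\beta$ for which $G_{u,\beta}$ is unrevealed. By (C.5), $|J|\ge M/\lambda$.

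For each $\beta\in J$, increase $G_{u,\beta}(t)$ by $\sqrt{mM}\,e_\beta(z^*)/|J|$. This perturbation has squared length $mM/|J|\le m\lambda$. Inside the cell it changes $f$ by

$$
\Delta(z_i)=\frac1{|J|}\sum_{\beta\in J}e_\beta(z^*)e_\beta(z_i).
$$

Clearly $\Delta(z^*)=1$. For $z_i\ne z^*$, the corresponding sum over all $\beta\in\{0,1\}^m$ vanishes. Hence

$$
|\Delta(z_i)|\le\frac{M-|J|}{|J|}\le\lambda-1 .
$$

If $i=m$, then $q=1$ and the proof is complete.

Otherwise, at most $q-1$ sample points have $z_i\ne z^*$. By the choice of $z^*$, they lie in cells of level $i+1$ that each contain at most $q/2<2^{m-i}$ sample points. In each such cell, the missing increment $1-\Delta(z_i)$ is a constant of absolute value at most $\lambda$.

Apply the induction hypothesis to each of these cells and scale its perturbation by that constant. The points with $z_i=z^*$ are not affected. The total squared length is at most

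$$
m\lambda+\lambda^2\,m(q-1)\lambda^{2(m-i)}\le mq\lambda^{2(m-i+1)}. \qquad\square
$$

Apply the lemma to every cell of level one that contains a sample point. Now increase $\theta(y)$ by one and subtract all the resulting perturbations. No observation changes, so this defines a vector in $\mathcal N$. Since $\lambda^{2m}\le e^2$, inequality (C.4) gives

$$
\operatorname{Var}\big(\theta(y)\mid\text{transcript}\big)\ge\frac1{1+e^2mq_y}\qquad\text{whenever (C.5) holds.} \tag{C.6}
$$

### C.4. Completion of the proof

By (C.1), the expected number of calls is at most $M^2/(16m)$. Choose $y$ uniformly and independently of everything else. Then

$$
\mathbb E\,q_y\le\frac KM\le\frac M{16m},\qquad \mathbb E\,b_y\le\frac M{16m}.
$$

By Markov's inequality, with probability at least $1/2$ we have both $q_y\le4K/M$ and $b_y\le M/(4m)$. These inequalities imply (C.5), because $M\ge2(m+1)$ for $m\ge3$.

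The conditional mean square error of any estimate is at least the conditional variance. Therefore (C.3) and (C.6) give

$$
\mathbb E\|\mathbf c-\hat{\mathbf c}\|_2^2\ge\frac1{2+8e^2mK/M}.
$$

Finally, (C.1) gives $8e^2m/M\le16e^2m^2/N\le120\,(\log_2^2N)/N$. This proves (3.14). □
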